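# Two-sided estimates and acceleration for iterated neural network operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider compositions $L_{m_r}\cdots L_{m_1}$, $m_1\le\dots\le m_r$, of the multivariate sigmoidal or hyperbolic tangent neural network operators on a box or on $\mathbb R^N$. For every bounded continuous function, the uniform error is equivalent to the $K$-functional of the Laplacian at $\sum m_i^{-2}$, up to a first modulus of continuity at an explicit argument. The constants depend only on $N$. On $\mathbb R^N$, a step that repeats or doubles the index adds nothing to that argument. As a result, iteration can improve the order of approximation. From the samples used by $L_n$, successive doubling gives order $n^{-2}$ instead of $n^{-1}$ for $C^2$ functions with bounded derivatives, provided that, on a box, the normal derivatives vanish. For each nonconstant function of this kind, a number of layers of order $\log n$ is necessary and sufficient for this gain.

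**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A27, 41A36, 41A40.

**Keywords and Phrases:** iterated neural network operators, strong converse inequality, $K$-functional, saturation, depth lower bound.

## 1 Introduction

Following Chen and Cao [6], Anastassiou [2], [3] introduced multivariate quasi-interpolation operators $L_n$ activated by the hyperbolic tangent and logistic functions. In [4] he studied their compositions $A=L_{m_r}\cdots L_{m_1}$. His main theorem bounds the error of $A$ by the sum of the errors of its factors, and he concludes that $A$ converges at the speed of $L_{m_1}$.

The estimates for a single operator were later improved to order $\omega_1(f,1/n)$, see [8], [10]. Coroianu and Costarelli [7] proved inverse theorems for Lipschitz classes. Inserting the improved estimate in the argument of [4] gives
$$\|Af-f\|_\infty\le C\sum_{i=1}^r\omega_1(f,1/m_i),\tag{1}$$
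which is the best bound for general indices that we know from the literature. Acu and Raşa [1] found the limit of the iterates on a fixed grid for compactly supported kernels, and He [14] discusses diffusion limits for compositions of integral operators. Costarelli's deep operators [9] are a different construction.

In this article we estimate the error of $A$ from both sides, for each individual function and with constants independent of $r$ and of the indices (Theorem 9). The estimate involves second order smoothness and depends on the ratios $m_{i+1}/m_i$. A companion Jackson inequality (Theorem 10) contains (1).

It follows that a composition can converge much faster than its first factor. For smooth $f$, with vanishing normal derivatives in the case of a box, $L_{2^{r-1}n}\cdots L_{2n}L_n$ has error $O(n^{-2}+2^{-r}n^{-1})$. In the other direction, for nonconstant Lipschitz $f$, large $m_1=n$ and $r\le\sqrt n$, no choice of indices gives an error below $\theta^r/n$, where $\theta=\theta(f)>0$ (Theorem 12).

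The gain is measured in terms of $m_1$, which determines the samples of $f$ that are used. The last layer must still be wide. Unlike [4], we do not compute numerical values of the constants.

## 2 Basics

Let $\Omega=\mathbb R^N$ or $\Omega=\prod_{\nu=1}^N[a_\nu,b_\nu]$. Let $C_B(\Omega)$ be the space of bounded continuous functions, with the supremum norm $\|\cdot\|$. For $\gamma\in\{1,2\}$ put
$$s(x)=\frac1{1+e^{-\gamma x}},\qquad \psi(x)=\frac{s(x+1)-s(x-1)}2,\qquad \Theta(x_1,\dots,x_N)=\prod_{\nu=1}^N\psi(x_\nu),$$
$$L_nf(x)=\frac{\sum_{k/n\in\Omega}f(k/n)\,\Theta(nx-k)}{\sum_{k/n\in\Omega}\Theta(nx-k)},\qquad x\in\Omega,\quad k\in\mathbb Z^N .$$
For $\gamma=1$ these are the operators $G_n,\overline G_n$ of [4], and for $\gamma=2$ they are $F_n,\overline F_n$. On a box we admit only those $n$ for which there is at least one node $k/n$, and we write $\overline L_n$ for the operator on $\mathbb R^N$. Each $L_n$ is a positive contraction that preserves constants and uses only the values at its nodes. It is the product of $N$ commuting univariate operators.

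The following elementary properties will be used.

i) $\psi$ is even, positive and decreasing on $\mathbb R_+$. Both $\psi(x)$ and $s'(x)$ are $O(e^{-|x|})$. Each univariate denominator of $L_n$ lies in $[\psi(1),1]$.

ii) By telescoping, for every $x\in\mathbb R$,
$$\sum_{k\ \mathrm{even}}\psi(x-k)=\sum_{k\ \mathrm{odd}}\psi(x-k)=\tfrac12.\tag{2}$$

iii) The moments $\mu_p(x)=\sum_k(k-x)^p\psi(x-k)$ are smooth and $1$-periodic. Since $\mu_1$ is odd,
$$\mu_1=0\quad\text{on }\tfrac12\mathbb Z.\tag{3}$$
We write $v=\mu_2(0)$ and $v'=\mu_2(1/2)$.

iv) For $\Omega=\mathbb R$ and $u$ of at most polynomial growth,
$$(L_mu)'(x)=\sum_kc_k\,m\,s'(mx-k),\qquad c_k=\tfrac12\Big(u\big(\tfrac{k+1}m\big)-u\big(\tfrac{k-1}m\big)\Big).\tag{4}$$

v) $s'$ is the logistic probability density, and its characteristic function gives
$$\kappa:=\int_{\mathbb R}s'(y)\cos2\pi y\,dy=\frac{2\pi^2/\gamma}{\sinh(2\pi^2/\gamma)}>0 .$$

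Let $\omega_1(f,h)=\sup\{|f(x)-f(y)|:x,y\in\Omega,\ \|x-y\|_\infty\le h\}$. Throughout,
$$A=L_{m_r}\cdots L_{m_1},\qquad m_1\le\dots\le m_r .$$
We call $r$ the *depth* and the $m_i$ the *widths* of $A$. The result to be improved reads as follows.

**Theorem 1** ([4, Theorem 18]) *Let $f\in C_B(\Omega)$ and $0<\beta<1$. With explicit constants $c_N$ and $\mu$,*
$$\|Af-f\|\le\sum_{i=1}^r\|L_{m_i}f-f\|\le rc_N\Big\{\omega_1\big(f,m_1^{-\beta}\big)+\mu\|f\|e^{-\gamma m_1^{1-\beta}}\Big\}.$$

**Notation 2** Put
$$\sigma=\Big(\sum_{i=1}^r\frac1{m_i^2}\Big)^{1/2},\qquad 
\rho=\frac1{m_r}+\sum_{\substack{i<r\\ m_{i+1}\notin\{m_i,\,2m_i\}}}\frac1{m_i},\qquad 
\rho_0=\frac1{m_r}+\sum_{\substack{i<r\\ m_{i+1}\ne m_i}}\frac1{m_i}.$$
Thus $\rho_0$ is the sum of the reciprocals of the distinct widths. We call $A$ *dyadic* if $m_{i+1}\in\{m_i,2m_i\}$ for all $i<r$. In that case $\rho=1/m_r$. The powers $L_n^r$ are dyadic.

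Split the distinct widths into maximal runs of successive doublings. A run contributes to $\rho_0$ at most twice the reciprocal of its first member, and the last member of every run is counted in $\rho$. Hence
$$\rho\le\rho_0\le 2/m_1+2\rho.\tag{5}$$

**Notation 3** For $f$ on a box, $\tilde f$ is its extension to $\mathbb R^N$ by repeated even reflection in the faces. It has the same $\omega_1$ as $f$. For $\Omega=\mathbb R^N$ let $\tilde f=f$. Define $H_0f=\tilde f$ and, for $t,h>0$,
$$H_tf(x)=(2\pi t)^{-N/2}\int_{\mathbb R^N}\tilde f(x+y)e^{-|y|^2/2t}\,dy,$$
$$K(f,t)=\inf_g\big\{\|\tilde f-g\|+t\|\Delta g\|\big\},\qquad 
\omega_2(f,h)=\max_\nu\sup_{|y|\le h}\|\tilde f(\cdot+ye_\nu)-2\tilde f+\tilde f(\cdot-ye_\nu)\|.$$
Here the norms are over $\mathbb R^N$, the $e_\nu$ are the unit vectors, and $g$ runs through $C_B^\infty$, the bounded smooth functions with all derivatives bounded. For this $K$-functional see [12]. On a box, $H_tf$ has the symmetries of $\tilde f$, and $H_t$ is the Neumann heat semigroup.

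We put $|u|_p=\max_{|\alpha|=p}\|\partial^\alpha u\|$. For Lipschitz $u$, $|u|_1$ is the largest of its Lipschitz constants in the separate variables. Unless stated otherwise, the positive constants $C,c$ and those implied by $\asymp$ depend only on $N$.

## 3 Preparatory Results

We begin with a standard reduction.

**Remark 4** Let $R$ be linear, with $\|Ru\|\le2\|u\|$ on $C_B(\Omega)$ and $\|Ru\|\le C\delta|u|_1$ for Lipschitz $u$. Then $\|Rf\|\le (C+2)\omega_1(f,\delta)$. Indeed, the Steklov mean $u=\delta^{-N}\int_{[0,\delta]^N}\tilde f(\cdot+y)\,dy$ satisfies $\|f-u\|\le\omega_1(f,\delta)$ and $\delta|u|_1\le\omega_1(f,\delta)$.

We also use $\omega_p(f,\lambda h)\le(1+\lambda)^p\omega_p(f,h)$ for $p=1,2$, and $K(f,\lambda t)\le\max(1,\lambda)K(f,t)$.

The next lemma collects known facts. The equivalence (6) is a case of the strong converse inequality of Ditzian and Ivanov [13]. We include the short proofs.

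**Lemma 5** *For $f\in C_B(\Omega)$ and $t>0$,*
$$\|f-H_tf\|\asymp K(f,t),\tag{6}$$
$$|H_tf|_1\le Ct^{-1/2}\omega_1(f,\sqrt t),\qquad |H_tf|_3\le Ct^{-3/2}K(f,t),\tag{7}$$
$$K(f,t)+t\max_\nu\|\partial_\nu^2H_tf\|\le C\omega_2(f,\sqrt t).\tag{8}$$

**Proof.** By reflection we may take $\Omega=\mathbb R^N$. Differentiation of the kernel gives $|H_tu|_p\le Ct^{-p/2}\|u\|$ for $p\le4$.

For $g\in C_B^\infty$ we have $\|f-H_tf\|\le2\|f-g\|+\frac t2\|\Delta g\|$. Conversely, let $E=\|f-H_tf\|$ and $g=H_{Mt}f$ with $M\in\mathbb N$. Then $\|f-g\|\le ME$ and $\|H_tg-g\|\le E$. Taylor's formula in $t$ and the identity $\Delta^2g=\Delta^2H_{Mt}(f-g)+\Delta H_{Mt}\Delta g$ give
$$\tfrac t2\|\Delta g\|\le E+\tfrac{t^2}8\|\Delta^2g\|\le CE+CM^{-1}t\|\Delta g\|.$$
For large $M=M(N)$ this yields $t\|\Delta g\|\le CE$, and (6) follows.

The first inequality in (7) holds because the first derivatives of the kernel have integral zero. For the second, let $g\in C_B^\infty$, $|\alpha|=3$, and use
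$$\partial^\alpha H_tf=\partial^\alpha H_t(f-g)-\tfrac12\int_t^\infty\partial^\alpha H_\tau\Delta g\,d\tau .$$

Finally, let $p_t$ be the univariate Gaussian kernel and $H_t^{(\nu)}$ the convolution with it in $x_\nu$. The functions $H_t^{(\nu)}f-f$ and $\partial_\nu^2H_t^{(\nu)}f$ are the integrals of $f(\cdot+ye_\nu)-2f+f(\cdot-ye_\nu)$ against $\frac12p_t(y)$ and $\frac12p_t''(y)$, respectively. Since $H_t=\prod_\nu H_t^{(\nu)}$, this and (6) give (8). ■

For $N=1$ we also have $\omega_2(f,h)\le4\|\tilde f-g\|+h^2\|g''\|$, so that $K(f,h^2)\asymp\omega_2(f,h)$.

The boundary of a box is handled by the following lemma. Part (b) is a bound of Nash type [17].

**Lemma 6** *Let $\Omega=[a,b]$, $Z=\mathbb Z\cap\Omega\neq\emptyset$, $\ell=b-a$, $d(x)=\min(x-a,b-x)$ and $L=L_1$.*

*(a) If $u\in C_B^\infty(\mathbb R)$ and $u'(a)=u'(b)=0$, then $|Lu(x)-\overline L_1u(x)|\le Ce^{-d(x)/2}\|u''\|$ for $x\in\Omega$.*

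*(b) If $\ell\ge2$ and $i\ge1$, then $\|L^iu\|\le C(i^{-1/2}+\ell^{-1})\sum_{k\in Z}|u(k)|$ for all $u\in C_B(\Omega)$.*

**Proof.** Put $w(x)=\sum_{k\in Z}\psi(x-k)\in[\psi(1),1]$.

(a) With $z_k=\psi(x-k)(u(k)-u(x))$, the difference equals
$$\frac{1-w(x)}{w(x)}\sum_{k\in Z}z_k-\sum_{k\notin Z}z_k .$$
Since $|u'(x)|\le d(x)\|u''\|$, we have $|u(k)-u(x)|\le(d(x)|k-x|+|k-x|^2)\|u''\|$. Also $|k-x|\ge d(x)$ for $k\notin Z$. By i), the difference is at most $C(1+d(x))^2e^{-d(x)}\|u''\|$ in modulus.

(b) The stochastic matrix $P=(\psi(j-k)/w(j))_{j,k\in Z}$ is self-adjoint for $\langle y,z\rangle=\sum w(k)y_kz_k$. Its diagonal entries are at least $\psi(0)$, so its spectrum lies in $[2\psi(0)-1,1]$. For $y=P^iz$, $i\ge0$, the spectral theorem gives
$$\psi(1)\sum_{k,k+1\in Z}(y_{k+1}-y_k)^2\le\tfrac12\sum_{j,k\in Z}\psi(j-k)(y_j-y_k)^2=\langle y-Py,y\rangle\le\frac{C\|z\|_2^2}{i+1}.$$
Since $Z$ has at least $\ell/2$ points,
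$$\max y_k^2\le\frac2\ell\|y\|_2^2+\sum|y_{k+1}^2-y_k^2|\le C\big(\ell^{-1}+(i+1)^{-1/2}\big)\|z\|_2^2 .$$
This bounds $\|P^i\|_{2\to\infty}^2$ and, by duality, $\|P^i\|^2_{1\to2}$. Splitting $P^i$ into two nearly equal powers gives $\|P^i\|_{1\to\infty}\le C(\ell^{-1}+(i+1)^{-1/2})$. Finally, $L^iu(x)$ is an average of the entries of $P^{i-1}(u|_Z)$. ■

Next we compare $A$ with $H_t$ by the replacement method of Lindeberg [16] and Trotter [19]. For our purposes the bound must not grow when a width is repeated.

**Proposition 7** *For bounded Lipschitz $u$ on $\Omega$, $\ \|Au-H_{v\sigma^2}u\|\le C\rho_0|u|_1$.*

**Proof.** It suffices to show that
$$\|L_n^qu-H_{qv/n^2}u\|\le C|u|_1/n\qquad(q\in\mathbb N).\tag{9}$$
Indeed, write $A=B_p\cdots B_1$, where each $B_i$ collects all the factors of one width, and let $t_i$ be the corresponding time in (9). Then
$$A-H_{v\sigma^2}=\sum_iB_p\cdots B_{i+1}(B_i-H_{t_i})H_{t_1+\dots+t_{i-1}},$$
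and $H_t$ does not increase $|u|_1$.

Both operators in (9) are products of contractions acting in separate variables, so we may take $N=1$. After rescaling, $n=1$ and $|u|_1=1$. If $\Omega$ has length $\ell<2$, then (9) holds because both terms lie between $\min u$ and $\max u$. So let $\ell\ge2$ or $\Omega=\mathbb R$.

Put $L=L_1$, $u_j=H_{jv}u$ and $\delta_j=Lu_j-u_{j+1}$. Then
$$L^qu-u_q=\sum_{j=0}^{q-1}L^{q-1-j}\delta_j .$$
As $|u_j|_1\le1$, we have $\|\delta_j\|\le C$, which takes care of $j=0$ and $j=q-1$.

For $1\le j\le q-2$ only the values of $\delta_j$ at the nodes matter. We have $\|u_j''\|\le Cj^{-1/2}$ and $\|u_j^{(4)}\|\le Cj^{-3/2}$. At an integer, $\mu_1=\mu_3=0$ and $\mu_2=v$. There both $\overline L_1u_j$ and $u_{j+1}$ equal $u_j+\frac v2u_j''+O(j^{-3/2})$. Summation proves (9) for $\Omega=\mathbb R$.

On an interval, $u_j$ is even about both endpoints, so Lemma 6(a) gives $|\delta_j|\le Cj^{-3/2}+C\|u_j''\|e^{-d/2}$ on $Z$. Since $\sum_Ze^{-d/2}\le C$, Lemma 6(b) gives
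$$\|L^{q-1-j}\delta_j\|\le Cj^{-3/2}+C\|u_j''\|\big((q-1-j)^{-1/2}+\ell^{-1}\big).$$
By $2\ell$-periodicity, $\|u_j''\|\le\ell\|u_j'''\|\le\ell^2\|u_j^{(4)}\|$. Now (9) follows from
$$\sum_{j=1}^{q-2}j^{-1/2}(q-1-j)^{-1/2}\le C,\qquad \ell^{-1}\sum_{j\ge1}\min\big(j^{-1/2},\ell^2j^{-3/2}\big)\le C.\qquad■$$

The bound of Proposition 7 is never smaller than $|u|_1/m_1$ in order. For dyadic compositions, the identities (2) and (3) allow us to go below it. Such compositions can be viewed as subdivision schemes, and the first two steps below follow familiar arguments for these schemes, see [5].

**Proposition 8** *Let $\Omega=\mathbb R^N$ and let $D=L_{m_j}\cdots L_{m_1}$ be dyadic. Put $n=m_1$, $m=m_j$ and $\sigma_D^2=\sum_{i\le j}m_i^{-2}$. There is $t_D\asymp\sigma_D^2$ such that*
$$|Du|_1\le Cn\max_\nu\|u(\cdot+e_\nu/n)-u\|\qquad(u\in C_B),\tag{10}$$
$$\|Du-H_{t_D}u\|\le C|u|_1/n\qquad(u\in C_B\text{ Lipschitz}),\tag{11}$$
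$$\|Du-H_{t_D}u\|\le C\big(|u|_1/m+\sigma_D^3|u|_3\big)\qquad(u\in C_B^\infty).\tag{12}$$

**Proof.** Let $v_i=(v+v')/2$ if $i<j$ and $m_{i+1}=2m_i$, and let $v_i=v$ otherwise. Put $t_D=\sum_{i\le j}v_im_i^{-2}$. Then $|t_D-v\sigma_D^2|\le Cn^{-2}$, and $D$ has $\rho_0\le2/n$. So (11) follows from Proposition 7 and the bound $\|H_tu-H_{t'}u\|\le C|t-t'|^{1/2}|u|_1$.

Below we apply the operators to some unbounded functions. All the series converge absolutely by i).

*Quadratic polynomials.* Let $N=1$. By (3), on the grid $(2p)^{-1}\mathbb Z$ we have
$$L_px=x,\qquad L_px^2=x^2+\mu_2(px)/p^2 .$$
The function $\mu_2(px)$ equals $v$ at the even points of this grid and $v'$ at the odd points. Thus $L_p$ maps it to the constant $v$, and by (2), $L_{2p}$ maps it to the constant $(v+v')/2$. Therefore, on all of $\mathbb R$,
$$L_{m_{i+1}}L_{m_i}x=L_{m_{i+1}}x,\qquad L_{m_{i+1}}L_{m_i}x^2=L_{m_{i+1}}x^2+v_im_i^{-2}\qquad(i<j).$$
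By induction and the product structure, for any $N$ and any polynomial $q$ of total degree at most two,
$$Dq=L_mq+\tfrac12(t_D-vm^{-2})\Delta q.\tag{13}$$

*Proof of (10).* By the product structure we may take $N=1$. With $M=n\|u(\cdot+1/n)-u\|$, the functions $Mx\pm u(x)$ are nondecreasing on $n^{-1}\mathbb Z$. By (4), their images under $D$ are nondecreasing on $\mathbb R$. By (13), $Dx=x+\mu_1(mx)/m$. Hence $|(Du)'|\le M(1+\|\mu_1'\|)$.

*Third moments.* Let $N=1$, fix $x$, and put $F(z)=\cosh((z-x)/(2\sigma_D))$. For $|\xi|\le\frac12$, property i) gives
$$\sum_k\psi(y-k)e^{\xi(k-y)}\le1+\xi\mu_1(y)+C\xi^2 .$$
Take $\xi=\pm(2m_i\sigma_D)^{-1}$. For $i<j$, (3) shows that $L_{m_i}F\le(1+C(m_i\sigma_D)^{-2})F$ at the nodes of $L_{m_{i+1}}$. Also $L_mF\le CF$ everywhere. Since $\sum(m_i\sigma_D)^{-2}=1$, we obtain $DF(x)\le C$. Applying this in each coordinate gives, for any $N$,
$$D(|\cdot-x|^3)(x)\le C\sigma_D^3.\tag{14}$$

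*Proof of (12).* Let $q$ be the second order Taylor polynomial of $u$ at $x$. Then $L_mq(x)=u(x)+O(|u|_1/m+|u|_2/m^2)$. By (13) and (14),
$$Du(x)=u(x)+\tfrac12t_D\Delta u(x)+O\big(|u|_1/m+|u|_2/m^2+\sigma_D^3|u|_3\big).$$
Also $H_{t_D}u(x)=u(x)+\frac12t_D\Delta u(x)+O(\sigma_D^3|u|_3)$. The term with $|u|_2$ is absorbed by the others, because $|u|_2\le2m|u|_1+|u|_3/m$ and $1/m\le\sigma_D$. ■

## 4 Main Results

Our principal result is the following.

**Theorem 9** *Let $f\in C_B(\Omega)$, $r\in\mathbb N$ and $m_1\le\dots\le m_r$. If $\Omega=\mathbb R^N$, then*
$$\|Af-f\|+\omega_1(f,\rho)\ \asymp\ K(f,\sigma^2)+\omega_1(f,\rho).\tag{15}$$
*If $\Omega$ is a box, (15) holds with $\rho_0$ in place of $\rho$. The constants depend only on $N$. For $N=1$, $K(f,\sigma^2)$ may be replaced by $\omega_2(f,\sigma)$.*

The lower estimate uses a high power of the operator as a smoother, an idea from [13], [15]. The smoothing comes from a binomial factor, as in the Bernoulli part decomposition of probability theory [11].

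**Proof.** On a box, Proposition 7 and Remark 4 give $\|Af-H_{v\sigma^2}f\|\le C\omega_1(f,\rho_0)$, and the claim follows from (6). From now on $\Omega=\mathbb R^N$. Put $n=m_1$ and $\omega=\omega_1(f,\rho)$.

*Step 1. Reduction to a shift-invariant operator.* Let $j$ be the largest index for which $D=L_{m_j}\cdots L_{m_1}$ is dyadic. Then $1/m_j$ is one of the terms of $\rho$. Write $A=BD$ and put
$$\tau=v\sum_{i>j}m_i^{-2},\qquad T=H_\tau D,\qquad t=t_D+\tau\asymp\sigma^2 .$$
If $j=r$, then $T=A$. Otherwise, (5) applied to $B$ shows that the quantity $\rho_0$ of $B$ is at most $2\rho$. Proposition 7 and (10) then give $\|Au-Tu\|\le C\rho|Du|_1\le C\rho|u|_1$. By Remark 4,
$$\|Af-Tf\|\le C\omega.\tag{16}$$

Let $R=T-H_t=H_\tau(D-H_{t_D})$, and define the seminorm $[u]=|u|_1/m_j+t^{3/2}|u|_3$. By (11) and (12),
$$\|Ru\|\le2\|u\|,\qquad\|Ru\|\le C|u|_1/n,\qquad\|Ru\|\le C[u].\tag{17}$$

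*Step 2. The upper estimate.* Put $K=K(f,t)\asymp K(f,\sigma^2)$. For $M\in\mathbb N$ write $f=g+h$ with $g=H_{Mt}f$. We have $K(f,Mt)\le MK$ and $m_j\sqrt{Mt}\ge c$. So (6) and (7) give
$$\|h\|\le CMK,\qquad [g]\le C\frac{\omega_1(f,\sqrt{Mt})}{m_j\sqrt{Mt}}+CM^{-1/2}K\le C\big(\omega+M^{-1/2}K\big),\tag{18}$$
with $C$ independent of $M$. For $M=1$ we obtain
$$\|Tf-f\|\le\|H_tf-f\|+\|Rg\|+\|Rh\|\le C(K+\omega).$$
Together with (16), this is the upper estimate.

*Step 3. Smoothing by powers of $T$.* The operator $T$ uses only values on $n^{-1}\mathbb Z^N$. It commutes with translations by vectors of this grid, because $n$ divides $m_1,\dots,m_j$. Define
$$Qu(x)=T\big(u(x+\cdot)\big)(0).$$
Then $Qu$ is a weighted average of grid translates of $u$, and $Qu=Tu$ on the grid. Hence $T^2=TQ$, and so
$$T^{l+1}=TQ^l\qquad(l\in\mathbb N).$$

Let $S_\nu u=u(\cdot+e_\nu/n)$ and $J=\prod_\nu\frac12(\mathrm{Id}+S_\nu)$. The function $\chi(x)=s(x)-s(x-1)$ is positive, its integer translates sum to one, and $\psi(x)=\frac12(\chi(x)+\chi(x+1))$. It follows that $L_n=L_n'J$, where $L_n'$ is defined like $L_n$ with $\chi$ in place of $\psi$. Consequently $Q=Q'J$, where $Q'$ is again an average of grid translations. All these averages commute, so
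$$\|(S_\nu-\mathrm{Id})Q^l\|\le2^{-l}\|(S_\nu-\mathrm{Id})(\mathrm{Id}+S_\nu)^l\|\le2^{1-l}\binom l{\lfloor l/2\rfloor}\le Cl^{-1/2}.$$
By (10),
$$|T^{l+1}h|_1\le|DQ^lh|_1\le Cnl^{-1/2}\|h\|.\tag{19}$$

*Step 4. The lower estimate.* Put $\varepsilon=\|Tf-f\|$. Then $\|f-T^{l+1}f\|\le(l+1)\varepsilon$, so
$$\|Rf\|\le2(l+1)\varepsilon+\|RT^{l+1}h\|+\|RT^{l+1}g\| .$$
By (17)–(19), the second term is at most $CMl^{-1/2}K$. For the third, put $u=Q^lg$. Then $[H_tu]\le[u]\le[g]$ and $T^{l+1}g=H_tu+Ru$. Therefore
$$\|RT^{l+1}g\|\le\|RH_tu\|+2\|Ru\|\le C[g].$$
Using (6) and (18), we arrive at
$$cK\le\|f-H_tf\|\le\varepsilon+\|Rf\|\le(2l+3)\varepsilon+C\omega+C\big(M^{-1/2}+Ml^{-1/2}\big)K,$$
where $c$ and $C$ do not depend on $M$ or $l$. Take $l=M^3$, and choose $M=M(N)$ so large that the last term is at most $cK/2$. Since $K\le\|f\|<\infty$, we get $K\le C(\varepsilon+\omega)$. Now (16) completes the proof. ■

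On a box the smaller quantity $\rho$ is still available in the upper estimate, if $K$ is replaced by $\omega_2$.

**Theorem 10** *Let $\Omega$ be a box or $\mathbb R^N$, $f\in C_B(\Omega)$ and $m_1\le\dots\le m_r$. Then*
$$\|Af-f\|\le C\big\{\omega_2(f,\sigma)+\omega_1(f,\rho)\big\}.\tag{20}$$

**Proof.** On $\mathbb R^N$ this follows from (15) and (8). The same is true on a box when $\rho\ge\sigma$, since then $\rho_0\le4\rho$ by (5). So let $\Omega$ be a box and $\rho<\sigma$.

The normal derivatives of $g=H_{\sigma^2}f$ vanish on the faces. Apply Taylor's formula and the rescaled Lemma 6(a) in one variable at a time. This gives
$$|L_pg(x)-g(x)|\le\frac{|g|_1}p\sum_\nu|\mu_1(px_\nu)|+\frac C{p^2}\max_\nu\|\partial_\nu^2g\|,\qquad x\in\Omega .$$
We insert this in the telescoping identity of [4],
$$Ag-g=\sum_{i=1}^rL_{m_r}\cdots L_{m_{i+1}}(L_{m_i}g-g).\tag{21}$$
If $i<r$ and $m_{i+1}\in\{m_i,2m_i\}$, then $\mu_1(m_ix_\nu)=0$ at every node of $L_{m_{i+1}}$, by (3). Hence, by (7) and (8),
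$$\|Ag-g\|\le C\rho|g|_1+C\sigma^2\max_\nu\|\partial_\nu^2g\|\le C\frac\rho\sigma\,\omega_1(f,\sigma)+C\omega_2(f,\sigma).$$
It remains to note that $\frac\rho\sigma\omega_1(f,\sigma)\le2\omega_1(f,\rho)$ and $\|f-g\|\le C\omega_2(f,\sigma)$. ■

Both $\sigma$ and $\rho$ are at most $\sum1/m_i$, and $\omega_2\le2\omega_1$. By subadditivity of $\omega_1$, (20) therefore implies (1), and also the final bound of Theorem 1 up to the value of the constant.

We now specialize to the doubling compositions
$$D_{n,r}=L_{2^{r-1}n}\cdots L_{2n}L_n,\qquad\text{for which}\quad n^{-2}\le\sigma^2\le\tfrac43n^{-2},\quad\rho=2^{1-r}/n .$$

**Corollary 11** *For $f\in C_B(\mathbb R^N)$ and all $n,r\in\mathbb N$,*
$$\|D_{n,r}f-f\|+2^{-r}\omega_1(f,1/n)\ \asymp\ K(f,n^{-2})+2^{-r}\omega_1(f,1/n).\tag{22}$$
*Suppose that $2^{r_n}\ge n^2$ and $0<\alpha\le2$. Then $\|D_{n,r_n}f-f\|=O(n^{-\alpha})$ if and only if $K(f,t)=O(t^{\alpha/2})$ as $t\to0$. The error is $o(n^{-2})$ only for constant $f$.*

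**Proof.** We have $\omega_1(f,\rho)\le2\|f-u\|+N\rho|u|_1$ for every bounded Lipschitz $u$. By (7) and (10), both $u=H_{n^{-2}}f$ and $u=D_{n,r}f$ satisfy $|u|_1\le Cn\omega_1(f,1/n)$. Use the first choice in the upper estimate of (15) and the second in the lower estimate. This gives (22).

If $2^{r_n}\ge n^2$, the added term in (22) is at most $n^{-2}\omega_1(f,1/n)$, which proves the characterization. If the error is $o(n^{-2})$, then $f$ is uniformly continuous, being a uniform limit of Lipschitz functions. So (22) gives $K(f,t)=o(t)$. Then $\|f-H_tf\|\le k\|f-H_{t/k}f\|\to0$ as $k\to\infty$. Hence $f=H_tf$ and $|f|_1\le Ct^{-1/2}\|f\|$ for all $t>0$, so $f$ is constant. ■

The next theorem shows how much width and depth any acceleration requires. Its first step is a quantitative form of the Strang–Fix obstruction [18].

**Theorem 12** *Let $f\in C_B(\Omega)$ be Lipschitz and nonconstant. There are $c,\theta\in(0,1)$ and $n_0$, depending on $f$ and $\Omega$, with the following properties for all $m_1\le\dots\le m_r$.*

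*(a) If $\Omega=\mathbb R^N$ and $m_r\ge n_0$, then $\|Af-f\|\ge c/m_r$.*

*(b) If $\Omega$ is a box or $\mathbb R^N$, $m_1\ge n_0$ and $r\le\sqrt{m_1}$, then $\|Af-f\|\ge\theta^r/m_1$.*

**Proof.** In this proof constants may depend on $f$ and $\Omega$. After renumbering the variables, there is a compact segment $I\times\{x'\}$ in the interior of $\Omega$ on which $f$ is not constant. Put $f_0=\tilde f(\cdot,x')$. Choose a smooth $\phi$ supported in $I$ with $\int f_0'\phi=1$.

Let $\overline A=\overline L_{m_r}\cdots\overline L_{m_1}$. Apply $\overline A$ to $\tilde f$ in the variables $x_2,\dots,x_N$ only, evaluate at $x'$, and call the resulting function of $x_1$ by $g_0$. Put $g_i=\overline L_{m_i}g_{i-1}$. Then $g_r=\overline A\tilde f(\cdot,x')$, $\|g_i\|\le\|f\|$ and $|g_0|_1\le|f|_1$. Let
$$E_i=\int_I|g_i-f_0| .$$

*Step 1. Every layer leaves an error.* Let $i\ge1$, $m=m_i$ and $\zeta(x)=\phi(x)(\kappa-\cos2\pi mx)$. By (4), applied to $g_{i-1}$,
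$$\int g_i'\zeta=\sum_kc_k\,\eta(k/m),\qquad \eta(z)=\int s'(y)(\kappa-\cos2\pi y)\,\phi(z+y/m)\,dy .$$
By v), the kernel $s'(y)(\kappa-\cos2\pi y)$ has integral zero. So $\|\eta'\|_{L^1}\le C\|\phi''\|_{L^1}/m$, and summation by parts gives
$$\Big|\int g_i'\zeta\Big|\le\|g_{i-1}\|\,\|\eta'\|_{L^1}\le C/m .$$
On the other hand, $\int f_0'\zeta\to\kappa$ as $m\to\infty$, by the Riemann–Lebesgue lemma. For $m\ge n_0$, integration by parts yields $\kappa/2\le|\int(g_i-f_0)\zeta'|\le CmE_i$. That is,
$$E_i\ge c/m_i\qquad\text{whenever } m_i\ge n_0.\tag{23}$$
Taking $i=r$ proves (a).

*Step 2. A layer reduces the error by at most a fixed factor.* Let $V(u)=\int|u'(x)|e^{-|x|}dx$ for bounded Lipschitz $u$, and let $m\ge2$. In (4) we have $\sum|c_k|e^{-|k|/m}\le e^{1/m}V(u)$. Hence
$$V(\overline L_mu)\le e^{1/m}V(u)\int s'(y)e^{|y|/m}dy\le(1+C/m)V(u).$$
Under the hypotheses of (b), with $n_0\ge2$, we have $\sum1/m_i\le1$. So $V(g_i)\le C$ for all $i$.

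Writing $u(k/m)-u(x)$ as an integral of $u'$ and using i), we get
$$|\overline L_mu(x)-u(x)|\le C\int|u'(y)|e^{-m|x-y|}dy .$$
Multiply by $e^{-|x|}\le e^{-|y|}e^{|x-y|}$ and integrate. This shows that $\int_I|\overline L_mu-u|\le CV(u)/m$. With (23), it follows that
$$E_{i-1}\le E_i+C/m_i\le C_1E_i\qquad(2\le i\le r).$$
Thus $E_r\ge C_1^{1-r}c/m_1$. For a sufficiently small $\theta$,
$$\sup_{I\times\{x'\}}|\overline A\tilde f-f|\ge2\theta^r/m_1.\tag{24}$$
This proves (b) on $\mathbb R^N$.

*Step 3. The box.* Put $W(x)=\exp(-\frac12m_1\operatorname{dist}(x,\partial\Omega))$. For $p\ge m_1$ and $u\in C_B(\mathbb R^N)$, property i) gives
$$|L_pu-\overline L_pu|\le C\|u\|W,\qquad L_pW\le CW\qquad\text{on }\Omega .$$
Replacing the factors of $A$ one at a time, we obtain $|Af-\overline A\tilde f|\le C^rW$. On $I\times\{x'\}$ this is at most $C^re^{-cm_1}$. For $r\le\sqrt{m_1}$ and large $m_1$ it is less than $\theta^r/m_1$, and (24) gives (b). ■

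Combining the upper and lower bounds, we get exact orders.

**Corollary 13** *Let $f\in C_B(\Omega)$ be Lipschitz and nonconstant. The constants below may depend on $f$, $\Omega$ and $\alpha$.*

*(i) If $\Omega=\mathbb R^N$, then for every dyadic $A$ of any depth with $m_r\ge n_0$,*
$$\|Af-f\|\asymp K(f,\sigma^2)+1/m_r .$$

*(ii) Let $f$ be $C^2$ with bounded second derivatives. If $\Omega$ is a box, assume that its normal derivatives vanish on the faces. Then*
$$\|D_{n,r}f-f\|\le C\big(n^{-2}+2^{-r}n^{-1}\big).$$
*Hence, for $1<\alpha\le2$, depth $\lceil(\alpha-1)\log_2n\rceil$ gives error $O(n^{-\alpha})$. Conversely, any compositions with first width $n$, depth $r_n$ and error $O(n^{-\alpha})$ satisfy $r_n\ge c\log n$ for all large $n$.*

**Proof.** Part (i) follows from (15) and Theorem 12(a), since $\omega_1(f,\rho)\le C/m_r$.

In (ii), $\tilde f$ has a Lipschitz derivative in each separate variable, so $\omega_2(f,h)\le Ch^2$ and (20) applies. For the converse, Theorem 12(b) shows that for large $n$ either $r_n>\sqrt n$ or $\theta^{r_n}\le Cn^{1-\alpha}$. ■

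We return to the function treated in [4, Example 24].

**Example 14** Let $f(x)=\sum_{\nu=1}^N\cos x_\nu$ on $\mathbb R^N$. The bound of [4] is of order $rm_1^{-\beta}$, $0<\beta<1$. Here $H_tf=e^{-t/2}f$, so $K(f,t)\asymp\min(t,1)$. For $n\ge n_0$ and all $r$, Corollary 13(i) gives
$$\|L_n^rf-f\|\asymp\frac1n+\min\Big(\frac r{n^2},1\Big),\qquad \|D_{n,r}f-f\|\asymp\frac1{2^rn}+\frac1{n^2}.$$

No composition with $m_1=n$ beats the order $n^{-2}$. Indeed, one of any two adjacent points of $n^{-1}\mathbb Z$ is at distance at least $1/(2n)$ from $2\pi\mathbb Z$. Hence $L_nf\le N-cn^{-2}$ everywhere, and so $f(0)-Af(0)\ge cn^{-2}$.

**Remark 15** The term $\omega_1(f,\rho)$ is needed in both halves of (15), and the boundary condition in Corollary 13(ii) cannot be omitted. Note first that $\mu_1\not\equiv0$: by (4), $1+\mu_1'=\sum_ks'(\cdot-k)$, and this function has first Fourier coefficient $\kappa$.

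(a) Let $\Omega=\mathbb R$, $f=\cos$ and $m_i=n+i$. We have
$$L_pf(x)-f(x)=-\mu_1(px)\sin x/p+O(p^{-2}).\tag{25}$$
At the nodes of $L_{m_{i+1}}$, $\mu_1(m_ix)=-\mu_1(x)$. Any $r$ or fewer of the factors change the Lipschitz function $u(x)=\mu_1(x)\sin x$ by $O(r/n)$. So (21) gives
$$Af-f=u\sum_{i<r}m_i^{-1}+O\big(r^2n^{-2}+n^{-1}\big).$$
If $r\to\infty$ and $r/n\to0$, the error is asymptotic to $\|u\|\rho\sim\|u\|r/n$, whereas $K(f,\sigma^2)\asymp r/n^2$. This composition is slower than its first factor.

(b) Let $\Omega=\mathbb R$, $A=L_n$ and $f=L_n\cos$. By (3) and (25), $\|Af-f\|=O(n^{-2})$. Since $\mu_1$ is periodic and nonconstant, (25) also gives $K(f,n^{-2})\asymp\omega_2(f,1/n)\ge c/n$ for large $n$.

(c) On a box let $f(x)=x_1$ and $n(b_1-a_1)\ge2$. The nodes other than the leftmost ones carry total weight at least $\psi(2)$, so $L_nf\ge a_1+\psi(2)/n$ everywhere. Hence $\|Af-f\|\ge\psi(2)/n$ for every $A$ with $m_1=n$.

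We do not know the best value of $\theta$ in Theorem 12, nor whether (15) holds on an interval with $\rho$ in place of $\rho_0$.
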